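\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newcommand{\Q}{\mathcal Q}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathsf P}
\newcommand{\Cc}{\mathcal C}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Zero Entropy Characterizes the Disturbances a Contracting Controller Can Reject at No Cost in Finite-Resolution Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which disturbances a contracting nonlinear controller for a linear plant can reject without an increase in incremental gain, when gain is measured up to an arbitrarily small additive root-mean-square term. Take a causal linear design and a linear design with unlimited preview, both of gain below $\gamma$, and a bounded stationary disturbance of known law. We prove that a single Youla-REN controller has gain $\gamma$ in this sense, approximates the preview design on the zero-entropy component of the disturbance, and approximates the causal design on the remainder. On the unit-delay plant, no causal controller removes more as the gain approaches its minimum. For exact gain bounds with a quadratic certificate, we give a different necessary and sufficient condition on a compact exosystem. It holds for waveforms of unknown frequency and for chirps, but fails for some zero-entropy exosystems. The results on achievability are existence theorems and give no bound on controller size.
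\end{abstract}

\begin{IEEEkeywords}
Contraction, Youla parameterization, disturbance rejection, entropy, fundamental limitations
\end{IEEEkeywords}

\section{Introduction}
Wang, Barbara, Revay and Manchester \cite{wang} parameterized all nonlinear controllers that make a partially observed linear plant contracting and Lipschitz, and proposed to learn over them using recurrent equilibrium networks (RENs). This raises the question of what the larger class can achieve. It cannot improve the optimal worst-case energy gain \cite{kp}, so any benefit must appear on particular disturbances. The benefit is most valuable when it costs nothing in incremental gain, since that gain sets the small-gain margin against model error.

Linear controllers offer little on these terms. For the plant $y_t=u_{t-1}+d_t$, a sensitivity function of peak $1+\delta$ is within $\sqrt{2\delta+\delta^2}$ of the constant $1$ in $H_2$. As $\delta\to0$ it therefore leaves untouched every disturbance that has a spectral density. We show that for nonlinear controllers the dividing line is entropy. A chirp of unknown rate and phase has a white spectrum, yet it can be removed at an arbitrarily small cost in gain.

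\subsection{Background}

\paragraph{Nonlinear Youla Parameters}
RENs and their quadratic certificates were developed in \cite{ren}. The approximation theorem of \cite{wang} does not control the gain of the approximant. The architecture is extended to nonlinear plants in \cite{react}, where the Lipschitz inequality is also relaxed by an additive term. Static networks with a certified Lipschitz bound are now known to be universal \cite{goujon,murari}, and we use this to realize our certified controllers.

\paragraph{Rejection of Structured Disturbances}
Sinusoids of unknown frequency are usually handled by adaptive internal models. See \cite{jafari} for an analysis with unmodeled dynamics and \cite{liweiss} for recent work with noise. Nonlinear exosystems can be handled by nonlinear observers \cite{mpi}. These works concern stability and the regulation error. To our knowledge, the published literature does not characterize the exosystems that can be rejected at the incremental gain of the best linear controller.

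\paragraph{Entropy and Feedback}
Information-theoretic versions of Bode's integral give lower bounds for nonlinear feedback \cite{martins,fang}. Our main concern is achievability. The idea that zero-entropy signals can be filtered from noise goes back to Furstenberg \cite{furst}, and we rely on the theory of Pinsker, Rokhlin and Sinai \cite{rs,glasner}. Our treatment of certificates borrows from Ball \cite{ball} the idea of dualizing a Lipschitz constraint into a reversible Markov kernel.

\subsection{Contributions}
\begin{enumerate}
\item For any stabilizable and detectable linear plant, causality costs nothing on the zero-entropy component of a bounded stationary disturbance, provided gain is measured at a finite resolution (Theorem~\ref{th:main}).
\item On the unit-delay plant we compute exactly the disturbance power that remains as the gain tends to its minimum and the resolution to zero (Theorem~\ref{th:converse}). Hence zero entropy is necessary and sufficient for a compact exosystem (Corollary~\ref{co:iff}).
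\item For exact gain with a quadratic certificate, we characterize the compact exosystems for which causality costs nothing (Theorem~\ref{th:cert}).
\item The two answers differ. For every $\Gamma$ there is a zero-entropy disturbance class on which controllers of certified gain $\Gamma$ give almost no attenuation on the unit-delay plant (Theorem~\ref{th:gap}).
\end{enumerate}
We do not decide whether zero entropy suffices for exact incremental gain when no certificate is required.

\section{Problem Setup}
The plant is
\begin{equation}
x_+=Ax+Bu+B_dd,\qquad y=Cx+D_dd,\qquad z=C_zx+D_uu+D_zd,
\end{equation}
with $(A,B)$ stabilizable and $(C,A)$ detectable. Choose $K,L$ such that $A-BK$ and $A-LC$ are stable. As in \cite{wang}, we use controllers
\[
\hat x_+=A\hat x+Bu+L\tilde y,\qquad \tilde y=y-C\hat x,\qquad u=-K\hat x+\tilde u,\qquad \tilde u=\Q(\tilde y).
\]
Trajectories start from the zero state unless stated otherwise. Then
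\begin{equation}
\tilde y=\T_2d,\qquad z=\T_0d+\T_1\tilde u
\end{equation}
for stable linear systems $\T_i$. A system is \emph{contracting} if it forgets initial conditions exponentially, with uniform constants. It is \emph{Lipschitz} if its incremental $\ell^2$ gain is finite. If $\Q$ has both properties, so does the closed loop \cite[Prop.~1]{wang}. By a REN we mean a finite-dimensional linear system in feedback with an acyclic ReLU network.

\paragraph{Designs}
A \emph{filter} is a real convolution operator with an absolutely summable, possibly two-sided, impulse response. Its peak frequency response is $\|G\|$. The forward shift is $\sigma$. A \emph{design} $(Q_0,R,\gamma)$ consists of a stable causal finite-dimensional linear system $Q_0$ and a filter $R$ such that
\begin{equation}\label{eq:design}
G_0=\T_0+\T_1Q_0\T_2,\qquad G_1=\T_0+\T_1R\T_2,\qquad \|G_0\|<\gamma,\quad\|G_1\|<\gamma .
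\end{equation}
Thus $\gamma$ can be any number above the $H_\infty$ optimum. The filter $R$ may use preview, so it is not limited by delays or by zeros outside the unit disc.

\paragraph{Gain}
Write $\|x\|_T^2=T^{-1}\sum_{t=0}^{T-1}|x_t|^2$, and let $\Delta$ denote the difference between two trajectories. The closed loop has \emph{gain $\gamma$ at resolution $\delta$} if, for some $T_0$,
\begin{equation}\label{eq:res}
\|\Delta z\|_T\le\gamma\|\Delta d\|_T+\delta\qquad\text{for all }T\ge T_0\text{ and all pairs of inputs.}
\end{equation}
The inputs here are arbitrary and may be unbounded. If an uncertainty of incremental gain $\kappa<1/\gamma$ feeds $z$ back to $d$, then solutions of the perturbed loop obey \eqref{eq:res} with the right side divided by $1-\gamma\kappa$.

A system with state $\chi$ and locally Lipschitz dynamics has \emph{certified gain $\gamma$} if some quadratic form $V\succeq0$ satisfies
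\begin{equation}\label{eq:cert}
V(\Delta\chi_+)-V(\Delta\chi)\le\gamma^2|\Delta d|^2-|\Delta z|^2
\end{equation}
for all pairs of states and inputs. This is the kind of guarantee given by the matrix inequalities of \cite{ren}. It implies \eqref{eq:res} with $\delta=0$.

\paragraph{Disturbances}
A stationary process lives on an invertible measure-preserving system, not necessarily ergodic. The \emph{Pinsker algebra} $\mathcal P$ is the largest invariant $\sigma$-algebra of zero Kolmogorov--Sinai entropy. We call $(\PP d)_t=E[d_t\mid\mathcal P]$ the \emph{zero-entropy component} of $d$.

We need one classical fact, which combines the Rokhlin--Sinai theorem with Pinsker's formula \cite{rs}, \cite[Ch.~18]{glasner}. If $a$ is a finite-valued stationary process and $h\in L^2$ is a function of $a$, then
\begin{equation}\label{eq:pinsker}
E[h\mid\mathcal P]=\lim_{m\to\infty}E[h\mid a_s,\ s\le-m]\quad\text{in }L^2 .
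\end{equation}
Applying this to finer and finer quantizations of a bounded stationary process $d$ shows that every $(\PP d)_t$ is a function of $(d_s)_{s\le0}$. This function depends only on the law of $d$.

An \emph{exosystem} is a homeomorphism $S$ of a compact metric space $\Omega$. An \emph{output} is a family of signals $d_t=f(S^t\omega)$ with $f$ continuous. The controller may depend on $S$ and $f$, but not on $\omega$. Unknown parameters can be included in $\omega$.

We call the exosystem \emph{free at finite resolution} if the following holds for every plant, output, design and $\delta>0$. Some contracting and Lipschitz $\Q$ gives gain $\gamma$ at resolution $\delta$, and
\begin{equation}\label{eq:match}
\limsup_{T\to\infty}\ \sup_{\omega}\|z-G_1d\|_T\le\delta .
\end{equation}
We call it \emph{certifiably free} if the same holds with certified gain $\gamma$.

Our converse results use the scalar \emph{delay plant}
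\begin{equation}
x_+=u,\qquad z=y=x+d .
\end{equation}
With $K=L=0$, the triple $(0,-\sigma,\gamma)$ is a design for every $\gamma>1$. It has $G_0=1$ and $G_1=0$, so \eqref{eq:match} asks for rejection of the disturbance.

\section{The Youla-Predictor Controller Architecture}
We first reduce control to prediction with gain one. Fix a design, and scale $z$ so that $\gamma=1$. The following lemma uses a completion of squares familiar from $H_\infty$ theory \cite{zhou}.

\begin{lem}\label{le:filters}
There are $c\in(0,1)$ and $C_0$ with the following property. For every $\eta\in(0,1)$ there are filters $N_1,N_2,N_3$ with finite two-sided impulse responses such that, at every frequency and for all complex vectors $d,w$,
\begin{equation}\label{eq:fdi}
|G_0d+\T_1N_1w|^2+\eta^{-1}|N_2\T_2d+N_3w|^2\le(1-c)|d|^2+(\eta^{-1}-c)|w|^2 .
\end{equation}
Moreover,
\begin{equation}\label{eq:norms}
\|N_1\|\le C_0,\quad\|N_2\|\le C_0\eta,\quad\|N_3\|\le1-c\eta,\quad\|R-Q_0-N_1(I-N_3)^{-1}N_2\|\le\eta .
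\end{equation}
\end{lem}

\begin{proof}
Put $\tilde R=R-Q_0$. At each frequency define the Hermitian form
\[
\Pi(y,b)=\min_d\big\{(1-\epsilon)|d|^2-|G_0d+\T_1b|^2-\epsilon|b|^2+\kappa|y-\T_2d|^2\big\}.
\]
Substitute $b=0$ or $b=\tilde Ry$ in the braces. On the subspace $y=\T_2d$, the resulting form is uniformly positive definite for small $\epsilon>0$, by \eqref{eq:design}. It is therefore positive definite in $(d,y)$ for large $\kappa$. Fix such $\epsilon,\kappa$. Then the minimum exists, and
\[
\Pi(y,0)>0,\qquad\Pi(y,\tilde Ry)>0\quad(y\ne0),\qquad\Pi(0,b)\le-\epsilon|b|^2 .
\]

Let $\Pi_{ij}$ be the blocks of $\Pi$. Set $M=\Pi_{11}^{1/2}$, $N=(\Pi_{21}\Pi_{11}^{-1}\Pi_{12}-\Pi_{22})^{1/2}$ and $H=M^{-1}\Pi_{12}N^{-1}$. Then
\[
\Pi(y,b)=|My+HNb|^2-|Nb|^2,\qquad\|H\|<1 .
\]
Since $\Pi(y,\tilde Ry)>0$, the square matrix $M+HN\tilde R$ is invertible, and $\Phi=N\tilde R(M+HN\tilde R)^{-1}$ has norm less than one. Take
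\[
N_1=N^{-1},\qquad N_2=\eta\Phi M,\qquad N_3=(1-\eta)I+\eta\Phi H .
\]
The identity $\Phi M=(I-\Phi H)N\tilde R$ gives $N_1(I-N_3)^{-1}N_2=\tilde R$. By convexity,
\[
|N_2y+N_3w|^2\le(1-\eta)|w|^2+\eta|My+Hw|^2=|w|^2+\eta\,\Pi(y,N_1w).
\]
Putting $y=\T_2d$ and using the definition of $\Pi$ gives \eqref{eq:fdi}. The bounds \eqref{eq:norms} are immediate, with constants independent of $\eta$.

All these matrices are continuous and conjugate-symmetric in the frequency. We may therefore replace each $N_i$ by a sufficiently close Fej\'er mean, halving $c$ and doubling $C_0$.
\end{proof}

Let the impulse responses be supported in $[-\ell_0,\ell_0]$, and choose $\ell>\ell_0$. Our Youla parameter has the causal form
\begin{equation}\label{eq:arch}
\tilde u=Q_0\tilde y+\sigma^{-\ell}N_1w,\qquad v=\sigma^{-\ell}N_2\tilde y+\sigma^{-2\ell}N_3w,
\end{equation}
where $w$ will be a nonlinear prediction of $v$, made $2\ell$ steps ahead. For a bounded two-sided disturbance $\xi$, perfect prediction would produce
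\begin{equation}\label{eq:ideal}
w^*=\sigma^{\ell}(I-N_3)^{-1}N_2\T_2\xi,\qquad v^*=\sigma^{-2\ell}w^*=\sigma^{-\ell}N_2\T_2\xi+\sigma^{-2\ell}N_3w^* .
\end{equation}
Constants implied by $O(\cdot)$ below are independent of $\eta$, $\ell$ and the predictor.

\begin{lem}\label{le:reduce}
Consider trajectories satisfying \eqref{eq:arch}.
\begin{enumerate}
\item If $\|\Delta w\|_T\le\|\Delta v\|_T+\eta^2$, then $\|\Delta z\|_T\le\|\Delta d\|_T+\eta/\sqrt c$.
\item Let $d=\xi$ range over an output of an exosystem. Suppose that $\|w-w^*\|_T\le\|v-v^*\|_T+\eta^2+o(1)$ as $T\to\infty$, uniformly in $\omega$. Then $\limsup_T\sup_\omega\|z-G_1\xi\|_T=O(\eta)$.
\end{enumerate}
\end{lem}

\begin{proof}
The linear system $(d,w)\mapsto(z,v)$ is causal and stable, and the scalar delays do not affect \eqref{eq:fdi}. Hence
\[
\|\Delta z\|_T^2\le\|\Delta d\|_T^2+\eta^{-1}\big[(1-c\eta)\|\Delta w\|_T^2-\|\Delta v\|_T^2\big].
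\]
Claim 1 follows from $(1-c\eta)(a+b)^2\le a^2+b^2/(c\eta)$.

For Claim 2, subtract \eqref{eq:ideal} from \eqref{eq:arch} to get $\|v-v^*\|_T\le(1-c\eta)\|w-w^*\|_T+o(1)$. Thus $\|w-w^*\|_T\le\eta/c+o(1)$. Up to a transient, $z-G_1\xi$ is $\T_1\sigma^{-\ell}N_1(w-w^*)$ plus the response to $\xi$ of a filter of norm $O(\eta)$, by \eqref{eq:norms}. Finally, any filter $G$ satisfies $\|G\xi\|_T\le\|G\|\|\xi\|_T+o(1)$ uniformly over signals with a common bound.
\end{proof}

\section{Gain at Finite Resolution}

\subsection{Prediction of Zero-Entropy Signals}
The operator $\PP$ behaves like an ideal predictor. It fixes zero-entropy signals, needs only the past, and does not increase the mean-square distance between jointly stationary processes. It is not a controller, because it depends on the law of its input. A minimax argument removes that dependence.

Let $X=[-b,b]^{p\times\mathbb Z}$ be the compact space of two-sided signals with values in a cube.

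\begin{prop}\label{pr:pred}
Let $\mathcal M$ be a nonempty weakly compact convex set of shift-invariant probability measures on $X$, all of zero entropy. For every $m\ge1$ and $\tau>0$ there is a bounded ReLU network $(\F v)_t=\varphi(v_t,\dots,v_{t-n})$ with the following properties.
\begin{enumerate}
\item For some $T_0$, all $T\ge T_0$ and all signals $v,v'$, we have $\|\F v-\F v'\|_T\le\|v-v'\|_T+\tau$.
\item For all $\mu\in\mathcal M$, we have $\int|(\F v)_0-v_m|^2d\mu<\tau^2$.
\end{enumerate}
If $\mathcal M$ consists of all invariant measures on a closed invariant set $X_0$, then also $\|\F v-\sigma^mv\|_T\le\tau$ for all $v\in X_0$ and $T\ge T_0$.
\end{prop}

\begin{proof}
Let $\mathcal A$ be the space of continuous maps $X\to\R^p$ that depend on finitely many coordinates $v_s$ with $s\le0$. Let $\mathcal J$ be the compact convex set of \emph{all} shift-invariant probability measures on $X\times X$. Define
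\[
\mathcal L(\varphi;\mu,\pi)=\int|\varphi(v)-v_m|^2d\mu+\int\big(|\varphi(v)-\varphi(v')|^2-|v_0-v_0'|^2\big)d\pi .
\]

Fix $(\mu,\pi)\in\mathcal M\times\mathcal J$. Form the disjoint union, with equal weights, of $(X,\mu)$ and two copies of $(X\times X,\pi)$. Consider the process $\bar v$ that equals $v$ on the first two pieces and $v'$ on the third. By the consequence of \eqref{eq:pinsker} noted above, $(\PP\bar v)_m=\psi(\bar v)$ for a bounded measurable $\psi$ that depends only on nonpositive times.

Each piece is invariant, so $\mathcal P$ restricts to the Pinsker algebra of that piece. On the first piece this gives $\psi(v)=v_m$ almost surely. On the other two it gives
\[
\psi(v)-\psi(v')=E_\pi[v_m-v_m'\mid\mathcal P].
\]
Conditional expectation is a contraction in $L^2$, so $\mathcal L(\psi;\mu,\pi)\le0$. We can approximate $\psi$ by elements of $\mathcal A$ in $L^2$ of the law of $\bar v$. That law dominates one third of $\mu$ and of each marginal of $\pi$. Hence $\inf_{\varphi\in\mathcal A}\mathcal L(\varphi;\mu,\pi)\le0$.

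The function $\mathcal L$ is convex in $\varphi$. It is affine and continuous in $(\mu,\pi)$, which ranges over a compact convex set. The minimax theorem \cite{fan} now gives one $\varphi\in\mathcal A$ with $\max_{\mu,\pi}\mathcal L<\tau^2$. By uniform approximation we may take $\varphi$ to be a ReLU network. Choosing $\pi$ on the diagonal proves Claim 2. The first integral is nonnegative, so the second is below $\tau^2$ for every $\pi$.

For a continuous function $h$ on a compact system, weak limits of empirical measures are invariant. Therefore
\[
\limsup_{T\to\infty}\ \sup\ \frac1T\sum_{t<T}h\circ\sigma^t\le\max_{\nu\text{ invariant}}\int h\,d\nu .
\]
Applied on $X\times X$, this proves Claim 1 for signals in $X$. Applied on $X_0$, it proves the last assertion. To cover all signals, precede $\varphi$ by coordinatewise saturation at $\pm b$. This map is nonexpansive and is itself a ReLU network.
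\end{proof}

\subsection{Theoretical Results}

\begin{thm}\label{th:main}
Fix a plant, a design $(Q_0,R,\gamma)$ and $\delta>0$.
\begin{enumerate}
\item For every bounded stationary process $d$ there is a contracting and Lipschitz REN $\Q$, depending on the law of $d$, such that the closed loop has gain $\gamma$ at resolution $\delta$ and
\[
\limsup_{T\to\infty}E\big\|z-G_0(d-\PP d)-G_1\PP d\big\|_T^2\le\delta^2 .
\]
\item For every output of an exosystem of zero topological entropy, there is such a REN with gain $\gamma$ at resolution $\delta$ that satisfies \eqref{eq:match}.
\end{enumerate}
\end{thm}

\begin{proof}
Scale so that $\gamma=1$. Fix $\eta$, the filters of Lemma~\ref{le:filters}, and $\ell>\ell_0$. Let $\xi$ be $\PP d$ in Claim 1 and the exosystem output in Claim 2, and define $v^*$ by \eqref{eq:ideal}.

In Claim 1, let $\mathcal M$ consist of the law of $v^*$. It has zero entropy because $v^*$ is $\mathcal P$-measurable. In Claim 2, the signals $v^*$ form a compact invariant set that is a factor of the exosystem. Let $\mathcal M$ consist of its invariant measures, which have zero entropy by the variational principle. Take $\F$ from Proposition~\ref{pr:pred} with $m=2\ell$ and $\tau=c\eta^3/5$.

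The feedback $w=\F v$ need not be contracting, so we unroll it:
\[
w^0=0,\qquad v^j=\sigma^{-\ell}N_2\tilde y+\sigma^{-2\ell}N_3w^j,\qquad w^{j+1}=\F v^j .
\]
For $T\ge T_0$ we have $\|w^{j+1}-w^j\|_T\le(1-c\eta)\|w^j-w^{j-1}\|_T+\tau$. Since $\F$ is bounded, there is a $J$, independent of the input, such that $w=w^J$ and $v=v^J$ satisfy
\begin{equation}\label{eq:fixed}
\|w-\F v\|_T\le2\tau/(c\eta)=2\eta^2/5 .
\end{equation}
Use this $w$ in \eqref{eq:arch}. The resulting $\Q$ is $Q_0$ plus a ReLU network acting on a delay line, so it is a contracting and Lipschitz REN. By \eqref{eq:fixed}, $\|\Delta w\|_T\le\|\Delta v\|_T+\eta^2$. Lemma~\ref{le:reduce} then gives gain one at resolution $\eta/\sqrt c$.

\textit{Proof of Claim 2.} Compare $w$ with $\F v$, then with $\F v^*$, then with $w^*=\sigma^{2\ell}v^*$. This gives
\begin{equation}\label{eq:track}
\|w-w^*\|_T\le\|v-v^*\|_T+\eta^2 .
\end{equation}
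Apply Lemma~\ref{le:reduce} and take $\eta$ small.

\textit{Proof of Claim 1.} We may assume that $d$ is finite-valued. Indeed, a fine quantization changes $z$ little by \eqref{eq:res}, and changes the target little because $\PP$ is an $L^2$ contraction. Transients decay exponentially, so we work in the stationary regime with the norm $\|x\|_*^2=E|x_0|^2$. The argument for \eqref{eq:track} applies in this norm too.

Put $n=d-\xi$ and $a=\sigma^{-\ell}N_2\T_2n$. Then $\|a\|_*=O(\eta)$, and
\[
v-v^*=a+\sigma^{-2\ell}N_3(w-w^*).
\]
Let $\mathcal G_t$ be generated by $(d_s)_{s\le t}$. The process $w$ is adapted, and $w^*$ is measurable with respect to every $\mathcal G_t$. Thus the second term at time $t$ is $\mathcal G_{t-2\ell+\ell_0}$-measurable.

The conditional expectation of $a_t$ given this algebra has the same $L^2$ norm as $E[(N_2\T_2n)_0\mid\mathcal G_{\ell_0-\ell}]$. By \eqref{eq:pinsker} and $\PP n=0$, this norm tends to zero as $\ell\to\infty$. We choose $\ell$, before constructing $\F$, to make it at most $\eta^2$. With $W=\|w-w^*\|_*$, orthogonality gives
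\[
\|v-v^*\|_*^2\le\|a\|_*^2+\big(\eta^2+(1-c\eta)W\big)^2 .
\]
Combining this with \eqref{eq:track} and using convexity,
\[
W^2\le(\|a\|_*+\eta^2)^2+\big(2\eta^2+(1-c\eta)W\big)^2\le O(\eta^2)+4\eta^3/c+(1-c\eta)W^2 .
\]
Hence $W=O(\sqrt\eta)$. As in Lemma~\ref{le:reduce}, $z-G_0n-G_1\xi$ equals $\T_1\sigma^{-\ell}N_1(w-w^*)$ plus a term of norm $O(\eta)$. Take $\eta$ small.
\end{proof}

The zero-entropy component is all that can be removed on these terms.

\begin{thm}\label{th:converse}
Let $d$ be a bounded stationary scalar process acting on the delay plant. Let $J(\delta)$ be the infimum of $\limsup_TE\|y\|_T^2$ over controllers with gain $1+\delta$ at resolution $\delta$. Then
\[
\lim_{\delta\downarrow0}J(\delta)=E\,|d_0-(\PP d)_0|^2 .
\]
This holds whether the infimum is over contracting Youla-RENs or over all deterministic measurable causal controllers.
\end{thm}

\begin{proof}
The upper bound is Theorem~\ref{th:main} with $G_0=1$ and $G_1=0$. For the lower bound we may again assume that $d$ is finite-valued.

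Let $g$ be independent of $d$, with independent entries uniform on $[-k,k]$ and variance $s^2$. Write the responses to $d$ and to $d+g$ as $y=d-p$ and $y'=d+g-p'$. Both $p_t$ and $p_t'$ depend only on earlier inputs, so $g_t$ is orthogonal to $p_t'-p_t$. From \eqref{eq:res} and Minkowski's inequality,
\[
E\|p'-p\|_T^2\le\big((1+\delta)s+\delta\big)^2-s^2 .
\]
The right side tends to zero with $\delta$. Let $e_k$ be the least mean-square error in estimating $d_0$ from $(d_t+g_t)_{t<0}$. Since $E|d_t-p_t'|^2\ge e_k$, we obtain $\liminf_{\delta\downarrow0}J(\delta)\ge e_k$ for every $k$.

Now fix $m$, and replace the observations $d_t+g_t$ by $g_t$ for $-m<t<0$. This changes their joint law with $d$ by $O(m/k)$ in total variation. The optimal estimator is bounded by $\sup|d|$, so
\[
\liminf_{k\to\infty}e_k\ge E\big|d_0-E[d_0\mid d_t,\ t\le-m]\big|^2 .
\]
Let $m\to\infty$ and use \eqref{eq:pinsker}.
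\end{proof}

\begin{cor}\label{co:iff}
An exosystem is free at finite resolution if and only if its topological entropy is zero.
\end{cor}

\begin{proof}
Sufficiency is Theorem~\ref{th:main}. If the entropy is positive, the variational principle gives an invariant measure of positive entropy. Some continuous scalar $f$ is then not $\mathcal P$-measurable. By Theorem~\ref{th:converse}, this output violates \eqref{eq:match} on the delay plant for $\gamma=1+\delta$ and small $\delta$.
\end{proof}

\section{Certified Gain via RENs}
We now remove the additive term and require \eqref{eq:cert}. For a measure $\pi$ on $\Omega\times\Omega$, write
\[
\pi[g]=\int g(\omega)^\top g(\omega')\,d\pi .
\]
A \emph{fading coupling} is a symmetric probability measure $\pi$, with $S$-invariant marginal, such that
\[
0\le\pi[g\circ S]\le\pi[g]\qquad\text{for all continuous }g:\Omega\to\R .
\]
It is \emph{strict} if the second inequality is strict for some $g$. Informally, it describes two stationary copies of the exosystem whose correlation can only decrease with time, in every observable.

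\subsection{An Obstruction}
A \emph{Laplacian form} is a quadratic form $L(h)=\int|h(\omega)-h(\omega')|^2d\nu$, where $\nu$ is a finite nonnegative measure on pairs.

\begin{lem}\label{le:obstruct}
Let $d_0,\dots,d_T$ be continuous functions of a random point in a compact metric space. Let $L_0,\dots,L_{T-1}$ be Laplacian forms such that, for all continuous $h$,
\[
E|h|^2\ge L_0(h)\ge\dots\ge L_{T-1}(h).
\]
Suppose that $L_t(d_{t+1})\ge a^2$ and $L_t(d_t)\le b^2$ for all $t$, with $a,b\ge0$. Then any controller giving the delay plant certified gain $\gamma>1$ satisfies
\[
\Big(\frac1T\sum_{t=0}^{T}E\,y_t^2\Big)^{1/2}\ge\frac{a-\gamma b}{1+1/\gamma}.
\]
\end{lem}

\begin{proof}
Put $p=-x=d-y$, $r=d-y/\gamma^2$ and $\beta=1-\gamma^{-2}$. Expanding gives
\[
\beta(\gamma^2d^2-y^2)=\gamma^2r^2-p^2 .
\]
Since $p$ is linear in the state, $U=\beta V-p^2$ is a quadratic form. Inequality \eqref{eq:cert} becomes
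\begin{equation}\label{eq:U}
U(\Delta\chi_+)+|\Delta p_+|^2\le U(\Delta\chi)+\gamma^2|\Delta r|^2 .
\end{equation}
The left side is $\beta V(\Delta\chi_+)\ge0$. For any two states we can choose inputs with $\Delta r=0$, because $r=\beta d+p/\gamma^2$. Hence $U\succeq0$, and $U(\chi)=|Z\chi|^2$ for a matrix $Z$.

Integrating \eqref{eq:U} against the measure of $L_t$ gives
\[
L_t(Z\chi_{t+1})+L_t(p_{t+1})\le L_t(Z\chi_t)+\gamma^2L_t(r_t).
\]
We have $L_0(Z\chi_0)=0$ and $L_t(Z\chi_t)\le L_{t-1}(Z\chi_t)$. Summation therefore yields $\sum_tL_t(p_{t+1})\le\gamma^2\sum_tL_t(r_t)$. With $Y^2=\sum_{t=0}^TEy_t^2$, the triangle inequality gives $a\sqrt T-Y\le\gamma b\sqrt T+Y/\gamma$.
\end{proof}

\subsection{Characterization}
Convex duality shows that there is no other obstruction. We use Kirszbraun's theorem, that a 1-Lipschitz map from a subset of a Euclidean space into another has a 1-Lipschitz extension \cite{kirsz}. We also use \cite[Thm.~1]{goujon}: ReLU networks whose weight matrices have norm at most one approximate every such map uniformly on compact sets.

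\begin{prop}\label{pr:certpred}
Suppose that the exosystem has no strict fading coupling. For every output $v_t=f(S^t\omega)$, every $m\ge1$ and every $\tau>0$, there is a finite-memory REN $\F$ with certified gain one such that
\[
\limsup_{T\to\infty}\ \sup_\omega\|\F v-\sigma^mv\|_T\le4\tau .
\]
\end{prop}

\begin{proof}
Write $f_t=f\circ S^t$. For a horizon $n$ and a finite set $F\subset\Omega$, consider Euclidean-valued functions $\psi_t,p_t$ on $F$, with $\psi_0=0$, such that
\begin{equation}\label{eq:sdp}
|\Delta\psi_{t+1}|^2+|\Delta p_t|^2\le|\Delta\psi_t|^2+|\Delta f_t|^2\qquad(0\le t<n)
\end{equation}
for all pairs in $F$. Let $e(n,F)$ be the minimum of $\max_{\omega\in F}n^{-1}\sum_{t<n}|p_t-f_{t+m}|^2$. This is a convex problem in the $p_t$ and the Gram matrices of the $\psi_t$.

\textit{Step 1: duality.} Suppose that $e(n,F)>\tau^2$. Add a small positive constant to the right side of \eqref{eq:sdp}. The value still exceeds $\tau^2$, because the sublevel sets are compact once the $\psi_t$ are centered. The relaxed problem is strictly feasible. Lagrange duality gives a probability measure $\mu$ on $F$ and Laplacian forms $L_t$ with
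\[
n\tau^2<\inf_{\psi,p}\sum_{t<n}\Big[\|p_t-f_{t+m}\|_\mu^2+L_t(p_t)-L_t(f_t)+L_t(\psi_{t+1})-L_t(\psi_t)\Big].
\]
Finiteness of the infimum forces $L_{t-1}\succeq L_t$, and then $\psi=0$ is optimal. The infimum is finite and concave in $\mu$, so we may perturb $\mu$ to have full support.

Let $D=\operatorname{diag}\mu$, identify $L_t$ with its matrix, and put $W_t=D(D+L_t)^{-1}D$. These matrices are symmetric and positive semidefinite, and they increase with $t$. Their entries are nonnegative, since $D+L_t$ is positive definite with nonpositive off-diagonal entries. Their row sums are $\mu$, since $L_t\mathbf 1=0$. Thus each $W_t$ is a coupling of $\mu$ with itself. For any $h$,
\[
\min_p\big\{\|p-h\|_\mu^2+L_t(p)\big\}=\|h\|_\mu^2-W_t[h]\le L_t(h).
\]
Use the equality for $f_{t+m}$ and the inequality for $f_t$. We obtain
\begin{equation}\label{eq:drop}
n\tau^2<\sum_{t<n}\big(W_t[f_t]-W_t[f_{t+m}]\big)+m\sup|f|^2 .
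\end{equation}

\textit{Step 2: the stationary limit.} Suppose that every $n$ has a finite set $F$ with $e(n,F)>\tau^2$. Let $\pi$ be a weak limit point of the measures $n^{-1}\sum_{t<n}(S^t\times S^t)_*W_t$. It is symmetric, has an invariant marginal, and satisfies $\pi[g]\ge0$. With $g_t=g\circ S^t$,
\[
\sum_{t<n}\big(W_t[g_t]-W_t[g_{t+1}]\big)=\sum_{t=1}^{n-1}(W_t-W_{t-1})[g_t]+W_0[g_0]-W_{n-1}[g_n]\ge-\sup g^2 .
\]
So $\pi$ is a fading coupling. By \eqref{eq:drop}, $\pi[f]-\pi[f\circ S^m]\ge\tau^2$, so it is strict. This is a contradiction. Hence some $n$ has $e(n,F)\le\tau^2$ for every finite $F$.

\textit{Step 3: realization.} Choose $F$ so that every $\omega$ agrees with some point of $F$ to within $\tau$ in each of $f_0,\dots,f_{n+m}$. By \eqref{eq:sdp}, the assignment $(\psi_j,f_j)\mapsto(\psi_{j+1},p_j)$ extends to a 1-Lipschitz map $\Phi_j$.

Running $\Phi_0,\dots,\Phi_{n-1}$ from the zero state is a 1-Lipschitz operation on input sequences. Its root-mean-square prediction error is at most $\tau$ on $F$, and hence at most $3\tau$ on $\Omega$. Replace the $\Phi_j$ by norm-constrained ReLU networks, close enough that this error is at most $4\tau$.

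Now start one run at every time and average their outputs:
\[
\chi_t^0=0,\qquad(\chi_{t+1}^{j+1},p_t^j)=\Phi_j(\chi_t^j,v_t),\qquad(\F v)_t=\frac1n\sum_{j<n}p_t^j .
\]
This system is time-invariant and has finite memory. By Jensen's inequality, $n^{-1}\sum_{j<n}|\Delta\chi^j|^2$ certifies gain one. Also by Jensen's inequality, the mean-square error of $\F$ is at most the average error of the runs, up to boundary terms.
\end{proof}

\begin{thm}\label{th:cert}
An exosystem is certifiably free if and only if it has no strict fading coupling. In that case $\Q$ can be taken to be a REN.
\end{thm}

\begin{proof}
\textit{Necessity.} Let $\pi$ be a fading coupling with marginal $\mu$ and $\pi[g\circ S]<\pi[g]$. Take $d_t=g\circ S^t$ and
\[
L_t(h)=\tfrac12\int|h(S^{-t}\omega)-h(S^{-t}\omega')|^2d\pi=\|h\|_\mu^2-\pi[h\circ S^{-t}].
\]
Lemma~\ref{le:obstruct} applies for every $T$, with $a^2=\|g\|_\mu^2-\pi[g\circ S]$ and $b^2=\|g\|_\mu^2-\pi[g]$. Since $a>b$, we can choose $\gamma>1$ with $a>\gamma b$. Then \eqref{eq:match} fails on the delay plant for small $\delta$.

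\textit{Sufficiency.} Scale so that $\gamma=1$. The signal $v^*$ in \eqref{eq:ideal} is an output of the exosystem. Take $\F$ from Proposition~\ref{pr:certpred} with $m=2\ell$ and $4\tau=\eta^2$, and close the loop in \eqref{eq:arch} by $w=\F v$. There is no algebraic loop, because $\sigma^{-2\ell}N_3$ is strictly causal. Lemma~\ref{le:reduce} gives \eqref{eq:match} for small $\eta$.

By \eqref{eq:fdi} and the bounded real lemma \cite{zhou}, the stable linear part has a quadratic storage function for the supply
\[
|d|^2+\eta^{-1}|w|^2-|z|^2-\eta^{-1}|v|^2 .
\]
Adding $\eta^{-1}$ times the storage function of $\F$ proves \eqref{eq:cert}.

It remains to check contraction. The loop through $\F$ has gain at most $\|N_3\|<1$. Every state belongs to a stable linear filter or to the finite-memory Lipschitz system $\F$. Hence, for arbitrary initial states,
\[
\sum_{t\ge0}|\Delta\chi_t|^2\le C'\Big(|\Delta\chi_0|^2+\sum_{t\ge0}|\Delta d_t|^2\Big)
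\]
with some $C'>1$. When $\Delta d=0$, time invariance shows that the tails $s_t=\sum_{k\ge t}|\Delta\chi_k|^2$ satisfy $s_t\le C'(s_t-s_{t+1})$. They therefore decay geometrically. The same argument applies to $\Q$ alone.
\end{proof}

\section{Examples}

\subsection{Unknown Frequencies and Chirps}

\begin{cor}
Let $S\omega=A_0\omega+a_0$ on a torus $\R^k/\mathbb Z^k$, with $A_0\in GL_k(\mathbb Z)$. This exosystem is certifiably free if and only if all eigenvalues of $A_0$ have modulus one.
\end{cor}

\begin{proof}
If some eigenvalue is off the unit circle, the entropy is positive and Corollary~\ref{co:iff} applies. Otherwise a power of $A_0$ is unipotent, by Kronecker's theorem. Each orbit is then polynomial in $t$ on the residue classes of some modulus.

By Weyl's theorem, for a real polynomial $P$ the averages of $e^{2\pi iP(t)}$ have the same limit forward and backward in time. By approximation with characters, the same holds for $g(S^t\omega)g(S^t\omega')$, for every continuous $g$ and every pair $\omega,\omega'$. For a fading coupling, the monotone sequence $\pi[g\circ S^t]$ therefore has equal limits at $\pm\infty$. It is constant, and Theorem~\ref{th:cert} applies.
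\end{proof}

This covers sums of finitely many continuous periodic waveforms whose phases are polynomials of bounded degree with unknown coefficients. The price is paid in the transient, even for one sinusoid.

\begin{prop}
Let $0<\epsilon\le1/8$, and suppose that a controller gives the delay plant certified gain $1+\epsilon$. Then some input $d_t=\cos(\lambda t+\phi)$ produces
\[
\sum_{t\ge0}y_t^2\ge\frac{\epsilon^2}{16}\big\lfloor e^{1/(8\epsilon)-1}\big\rfloor .
\]
\end{prop}

\begin{proof}
Let $T=\lfloor e^{1/(8\epsilon)-1}\rfloor$. Take $(\lambda,\phi)$ and $(\alpha,\beta)$ independent and uniform on $[-\pi,\pi)^2$, viewed as a torus. For $t<T$, the function
\[
\kappa_t(\alpha,\beta)=2\min\{T,\pi/|\alpha|\}+2\sum_{s=0}^t\cos(\alpha s+\beta)
\]
is nonnegative, with mean $M=2+2\log T\le1/(4\epsilon)$. Set
\[
L_t(h)=\frac1{4M}E\big[\kappa_t(\alpha,\beta)\,|h(\lambda+\alpha,\phi+\beta)-h(\lambda,\phi)|^2\big].
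\]
This form is diagonal in the Fourier basis, with eigenvalues $(M-\hat\kappa_t)/(2M)\le1$. The coefficient $\hat\kappa_t(\pm(s,1))$ is one for $0\le s\le t$ and zero for other $s$. The remaining coefficients do not depend on $t$.

Lemma~\ref{le:obstruct} thus applies with $a=1/2$ and $b=\frac12\sqrt{1-1/M}\le\frac12(1-2\epsilon)$. Its right side is at least $\epsilon/4$.
\end{proof}

\subsection{Zero Entropy Does Not Suffice for a Certificate}

\begin{thm}\label{th:gap}
For every $\Gamma>1$ and $\delta>0$ there is an exosystem of zero topological entropy, with an output $d_t\in\{-1,1\}$, for which the following holds. Every controller that gives the delay plant certified gain $\Gamma$ has
\[
\limsup_{T\to\infty}\ \sup_\omega\|y\|_T\ge1-\delta .
\]
\end{thm}

\begin{proof}
Fix $\epsilon\in(0,1/4)$ and an even integer $N$ with $(1-\epsilon)^{N/2}\le\epsilon/2$. For $k\ge0$ put
\[
n_k=N(k+1),\qquad T_k=\prod_{j<k}n_j,\qquad\rho_k=1-\epsilon(1+2^{-k}).
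\]
Then
\begin{equation}\label{eq:rho}
\rho_k^{n_k/2}\le\epsilon2^{-k-1}=\rho_{k+1}-\rho_k .
\end{equation}

\textit{The exosystem.} Let $\Cc_0=\mathbb F_2$. Let $\Cc_{k+1}$ consist of the concatenations of $n_k$ words of $\Cc_k$ whose sum is zero. Thus $\Cc_k$ is a tensor product of parity-check codes. It has length $T_k$ and rate $\prod_{j<k}(1-1/n_j)$, which tends to zero.

Let $\Omega$ be the set of two-sided binary sequences that, for every $k$, split into consecutive words of $\Cc_k$. This set is compact and shift-invariant. Its entropy in bits is at most the rate of each $\Cc_k$, so it is zero. Put $d_t=(-1)^{\omega_t}$. Every codeword $c$ occurs at time zero in some point of $\Omega$: extend it repeatedly to $(c,c,0,\dots,0)$, and use zeros at negative times.

\textit{The forms.} Fix $K$, and draw a word uniformly from $\Cc_K$. A \emph{block of level $k$} is an interval $[iT_k,(i+1)T_k)$. For $t<T_K-1$, partition $[0,t]$ into maximal blocks. Reveal each block independently, with probability $\rho_k$ if its level is $k$. Let $A_t$ be the set of revealed positions.

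Define $L_t(h)$ as the expected conditional variance of $h$ given $A_t$ and the revealed symbols. Resampling the word conditionally shows that this is a Laplacian form, and $L_t(h)\le E|h|^2$. It is diagonal in the characters of $\Cc_K$. Its eigenvalue at a linear functional $\theta$ is the probability that the symbols in $A_t$ do not determine $\theta$.

\textit{Monotonicity.} Passing from $t-1$ to $t$ first adds the block $\{t\}$, which can only help to determine $\theta$. It may then merge all $n_k$ children of a block $B$ into $B$, for successive $k$. At such a merge, all other blocks have level at least $k+1$. Condition on the union $O$ of those that are revealed.

The merge matters only if $\theta$ is determined by $O\cup B$ but not by $O$. In that case, on the subcode that vanishes on $O$, $\theta$ is a nonzero linear function of the restriction to $B$. The full code is a tensor product with $\Cc_{k+1}$, and $O$ is a union of blocks of level $k+1$. So these restrictions, being not all zero, fill $\Cc_{k+1}$.

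We can therefore write $\theta=\sum_i\theta_i(c_i)$ on this subcode, where the $c_i$ are the words in the children of $B$. The functionals $\theta_i$ on $\Cc_k$ are not all equal. If two unrevealed children have $\theta_i\ne\theta_j$, then $\theta$ is undetermined, since we may add the same word to both.

Choose $i$ such that at least half of the $\theta_j$ differ from $\theta_i$. Before the merge, $\theta$ is determined only if child $i$ is revealed or all of those children are. By \eqref{eq:rho}, this has probability at most $\rho_k+\rho_k^{n_k/2}\le\rho_{k+1}$. After the merge the probability is $\rho_{k+1}$. Hence $L_t\preceq L_{t-1}$.

\textit{The jump.} Position $t$ is revealed with probability at least $\rho_0$, so $L_t(d_t)\le2\epsilon$.

Let $(i_k)$ be the digits of $t+1$ in the mixed radix $(n_k)$. The maximal blocks of $[0,t]$ are the earlier siblings of the blocks that contain $t+1$. Except with probability at most $\sum_k\rho_k^{n_k-1}\le\epsilon$, every level has an unrevealed sibling, say of index $j_k\ne i_k$. With $e_i$ denoting unit vectors, the codeword $\bigotimes_k(e_{i_k}+e_{j_k})$ then vanishes on $A_t$ and equals one at $t+1$. So $L_t(d_{t+1})\ge1-\epsilon$.

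Apply Lemma~\ref{le:obstruct} with $T=T_K-1$ and let $K\to\infty$:
\[
\limsup_{T\to\infty}\ \sup_\omega\|y\|_T\ge\frac{\sqrt{1-\epsilon}-\Gamma\sqrt{2\epsilon}}{1+1/\Gamma}.
\]
A certificate for one gain is a certificate for any larger gain. We may thus first enlarge $\Gamma$ and then choose $\epsilon$ small, so that the right side exceeds $1-\delta$.
\end{proof}

\begin{remark}
Doing nothing gives $\|y\|_T=1$ for this class. By Theorem~\ref{th:main}, a contracting Youla-REN rejects the same class to any accuracy, with gain arbitrarily close to one at any prescribed positive resolution. The way robustness is specified during learning can therefore decide whether a disturbance is removed almost entirely or hardly at all.
\end{remark}

\end{document}
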